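\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\LMO}{LMO}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Bregman Angle Condition and Linear Convergence of the Frank-Wolfe Method for Relatively Smooth Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vyguzov and Stonyakin obtained a linear rate for their adaptive Frank-Wolfe method from an angle condition written in terms of a Bregman divergence. We ask on which feasible sets this condition holds. To each convex body $Q$ we attach an affine invariant exponent $\beta(Q)$. For objectives with nonvanishing gradient and divergences with triangle scaling exponent $\gamma\in(1,2)$, the angle condition holds with a uniform constant if $\gamma>\beta(Q)$, and it does not if $\gamma<\beta(Q)$. In the first case the method converges at a dimension-free geometric rate, although the objective need not be strongly convex or have a Lipschitz gradient. Ellipsoids and balls of the $r$-norms, $1<r\leq 2$, have $\beta(Q)=1$. For sublevel sets of strongly convex functions with $(q-1)$-H\"older gradient the threshold is $q\gamma=2$: at and below it, no choice of step sizes gives a uniform geometric rate. The main tool is a bound on all divergences with the triangle scaling property in terms of powers of affine functions.
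\end{abstract}

\section{Introduction}

Relative smoothness \cite{BBT,LFN} replaces the squared norm in the descent lemma by a Bregman divergence. It covers objectives whose curvature is unbounded near the boundary of the feasible set. Vyguzov and Stonyakin \cite{VS} designed a Frank-Wolfe method for such objectives, assuming that the divergence has a triangle scaling exponent $\gamma>1$ in the sense of \cite{HRX}. To obtain a linear rate they introduced a Bregman version of the Euclidean angle condition from \cite{BRZ}. This raises a question: \emph{on which sets does the Bregman angle condition hold, and on which sets is the method linearly convergent?}

The closest known results are the following.
\begin{itemize}
\item The general estimate in \cite{VS} is $O(k^{1-\gamma})$. In \cite{VS} and its sequel \cite{VS2} the angle condition is verified for an interior solution, with a constant proportional to the target accuracy. The resulting number of iterations is therefore not logarithmic in the accuracy.
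\item Takahashi, Pokutta and Takeda \cite{TPT} obtain a linear rate for Bregman steps when the solution is interior and the exponent in an error bound equals the scaling exponent. Their results on uniformly convex sets use the Euclidean divergence.
\item If the gradient is Lipschitz continuous and does not vanish, the Frank-Wolfe method converges linearly on every strongly convex set \cite{LP,Dunn}. Affine invariant versions are in \cite{KLLS,Pena}.
\item If the gradient is only $(\gamma-1)$-H\"older, the known rate in that setting is $O(k^{-2(\gamma-1)/(2-\gamma)})$, see \cite{Pena} and also \cite{ILH}. By Remark~\ref{rem:holder} it applies to the class of \cite{VS}, and it is the best earlier rate that we know for this class on strongly convex sets.
\end{itemize}
For objectives with nonvanishing gradient, we show that the answer is governed by the exponent $\beta(Q)$ of Definition~\ref{def:round}:
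\begin{itemize}
\item if $\gamma>\beta(Q)$, the method of \cite{VS} converges at a geometric rate and the angle condition holds, with constants free of the accuracy and the dimension (Theorems~\ref{th:rate} and~\ref{th:angle}); on a Euclidean ball this covers every $\gamma>1$;
\item if $\gamma<\beta(Q)$, there is no uniform angle constant, and even exact line search has no uniform one-step contraction factor (Theorem~\ref{th:converse});
\item for strongly convex sets that are smooth of order $q$ in the sense of Lemma~\ref{lem:smooth}, a uniform geometric rate is possible if and only if $q\gamma>2$ (Theorem~\ref{th:lower}).
\end{itemize}
Thus smoothness of the boundary, which plays no role in the classical linear rate, becomes decisive when $\gamma<2$.

We use the following notation.
\begin{itemize}
\item $Q\subset\mathbb{R}^n$ is compact and convex, $0\in\Int Q$, and $D\geq1$ satisfies $-Q\subset DQ$. For a symmetric set $D=1$.
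\item The objective $f$ and the reference function $h$ are convex and continuously differentiable on $Q$. A minimizer of $f$ on $Q$ is denoted by $x^*$, and $f^*=f(x^*)$.
\item $V_\phi(x,y)=\phi(x)-\phi(y)-\ip{\nabla\phi(y)}{x-y}$ is the Bregman divergence of $\phi$, and $V=V_h$.
\item $\LMO_Q(g)=\operatorname{argmin}_{z\in Q}\ip{g}{z}$, and $G(x)=\max_{z\in Q}\ip{\nabla f(x)}{x-z}\geq f(x)-f^*$.
\item $\cL$ is the set of affine functions $\ell(x)=1-\ip{\nu}{x}$ with $\min_Q\ell=0$. They satisfy $0\leq\ell\leq1+D$ on $Q$.
\item Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\beta$, $\gamma$ and $D$. They may change from line to line.
\end{itemize}

Throughout, $1<\gamma<2$ and $p=2-\gamma$. We make the assumptions of \cite{VS}: for all $x,y,z\in Q$ and $\theta\in[0,1]$,
\begin{gather}
V_f(x,y)\leq LV(x,y),\qquad V(x,y)\leq R^2/2, \label{eq:smooth}\\
V\big((1-\theta)x+\theta y,\,(1-\theta)x+\theta z\big)\leq\theta^\gamma V(y,z). \label{eq:tse}
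\end{gather}
Inequality \eqref{eq:tse} is the triangle scaling property. It is preserved by affine substitutions and nonnegative combinations. A typical reference function is a sum of $\gamma$-th powers of affine functions that are nonnegative on $Q$. We also make the classical assumption that the gradient does not vanish:
\begin{equation}\label{eq:grad}
\max_{z\in Q}\ip{-\nabla f(x)}{z}\geq m>0\qquad\text{for all }x\in Q.
\end{equation}
If $Q$ is the unit ball of a norm, this reads $\|\nabla f(x)\|_*\geq m$.

\begin{definition}[\cite{VS}, with denominators cleared]
The angle condition holds with constant $\tau>0$ if, for all $x\in Q$ and $s\in\LMO_Q(\nabla f(x))$,
\begin{equation}\label{eq:angle}
G(x)\,V(x^*,x)\geq\tau\,V(s,x)\,\ip{\nabla f(x)}{x-x^*}.
\end{equation}
\end{definition}

The next definition involves only the set $Q$.

\begin{definition}\label{def:round}
For $1\leq\beta\leq2$ and $x,y\in Q$ put
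\[
\Delta_\beta(x,y)=\max_{\ell\in\cL}\big|\ell(x)^{\beta/2}-\ell(y)^{\beta/2}\big|.
\]
The set $Q$ is $\beta$-round with constant $K\geq1$ if
\begin{equation}\label{eq:round}
\Delta_\beta(s,x)^2\leq K\ell_0(x)\qquad\text{whenever } s,x\in Q,\ \ell_0\in\cL,\ \ell_0(s)=0.
\end{equation}
The infimum of such $\beta$ is denoted by $\beta(Q)$. It is $+\infty$ if there are none.
\end{definition}

The distance $\Delta_2$ is given by the norm with unit ball $Q\cap(-Q)$. So $2$-roundness is the usual scaling inequality of a strongly convex set \cite{KLLS}. The condition becomes stronger as $\beta$ decreases, because $t\mapsto t^{\beta'/\beta}$ is Lipschitz on bounded intervals for $\beta'\geq\beta$. Moving the origin multiplies the functions in $\cL$ by factors bounded above and below, so $\beta(Q)$ is an affine invariant.

\section{Algorithm}

We study the method of \cite{VS} without modification. It stops if $G(x_k)=0$, and $\alpha_k=1$ if $V(s_k,x_k)=0$.

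\begin{algorithm}[!ht]
\caption{The adaptive Bregman Frank-Wolfe method of \cite{VS}.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in Q$, $0<L_{-1}\leq2L$.
\FOR{$k=0,1,\ldots$}
\STATE Choose $s_k\in\LMO_Q(\nabla f(x_k))$ and set $L_k=L_{k-1}/2$.
\STATE $\alpha_k=\min\Big\{1,\Big(\frac{G(x_k)}{2L_kV(s_k,x_k)}\Big)^{1/(\gamma-1)}\Big\}$, \quad $x_{k+1}=x_k+\alpha_k(s_k-x_k)$.
\STATE If $V_f(x_{k+1},x_k)>\alpha_k^\gamma L_kV(s_k,x_k)$, double $L_k$ and return to line 3.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We recall the descent estimate from \cite{VS}. By \eqref{eq:smooth} and \eqref{eq:tse} a step is accepted as soon as $L_k\geq L$, so $L_k\leq2L$. An accepted step has $V_f(x_{k+1},x_k)\leq\alpha_kG(x_k)/2$, and hence decreases $f$ by at least $\alpha_kG(x_k)/2$. Therefore
\begin{equation}\label{eq:descent}
f(x_{k+1})-f^*\leq\Big(1-\frac{\alpha_k}{2}\Big)(f(x_k)-f^*),\qquad
\alpha_k\geq\min\Big\{1,\Big(\frac{G(x_k)}{4LV(s_k,x_k)}\Big)^{\frac1{\gamma-1}}\Big\}.
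\end{equation}

It remains to compare $V(s_k,x_k)$ with the gap, and for this we need two lemmas. For $z\in\Int Q$ let
\[
[u]_z=\min\{\lambda\geq0:\ \pm u\in\lambda(Q-z)\}=\max_{\ell=1-\ip{\nu}{\cdot}\in\cL}\frac{|\ip{\nu}{u}|}{\ell(z)},
\qquad |u|_z=\ip{\nabla^2h(z)u}{u}^{1/2}.
\]
For $x\in Q$ write $x(t)=(1-t)x$.

\begin{lemma}\label{lem:hess}
The function $h$ is twice continuously differentiable in $\Int Q$. For $x\in Q$, $z\in\Int Q$, $u\in\mathbb{R}^n$ and $\theta,t\in(0,1]$,
\begin{gather}
|u|^2_{(1-\theta)x+\theta z}\leq\theta^{-p}|u|_z^2,\label{eq:harnack}\\
|u|_{x(t)}\leq R[u]_0+RD\int_t^1r^{\gamma/2-1}[u]_{x(r)}\,dr.\label{eq:key}
\end{gather}
Conversely, for a function in $C^1(Q)\cap C^2(\Int Q)$, inequality \eqref{eq:harnack} implies \eqref{eq:tse}.
\end{lemma}

\begin{proof}
Property \eqref{eq:tse} says that $z\mapsto\theta^\gamma h(z)-h((1-\theta)x+\theta z)$ has a nonnegative Bregman divergence, that is, it is convex. For $h\in C^2(\Int Q)$ this is equivalent to \eqref{eq:harnack}.

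Suppose first that $h\in C^3(\Int Q)$. If $\pm u\in Q$ and $|t|<1$, then $0$ is a convex combination of $tu$ and one of $\pm u$, in which $tu$ has weight at least $1/2$. By \eqref{eq:harnack}, $|u|_0^2\leq2|u|_{tu}^2$. Hence
\[
R^2\geq V(u,-u)+V(-u,u)=2\int_{-1}^1|u|_{tu}^2\,dt\geq2|u|_0^2 .
\]
By homogeneity,
\begin{equation}\label{eq:center}
|u|_0\leq R[u]_0\quad\text{for all }u,\qquad\text{and so}\qquad |x|_0\leq RD\quad\text{for }x\in Q.
\end{equation}

Differentiating \eqref{eq:harnack} at $\theta=1$ gives
\begin{equation}\label{eq:third}
\nabla^3h(z)[x-z,u,u]\leq p\,\nabla^2h(z)[u,u].
\end{equation}
The choice $x=z\pm w/[w]_z$ yields $|\nabla^3h(z)[w,u,u]|\leq p[w]_z|u|_z^2$. Polarization in the last two arguments then gives
\begin{equation}\label{eq:polar}
|\nabla^3h(z)[w,u,v]|\leq p\,[w]_z\,|u|_z\,|v|_z.
\end{equation}
Bounds of this type are familiar from the theory of self-concordance \cite{NN}. The main step is to use the symmetry of $\nabla^3h$ to put $u$, and not the direction of differentiation, in the first argument:
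\[
\Big|\frac{d}{dt}|u|^2_{x(t)}\Big|=\big|\nabla^3h(x(t))[u,u,x]\big|
\leq p\,[u]_{x(t)}\,|u|_{x(t)}\,|x|_{x(t)}
\leq RD\,t^{\gamma/2-1}[u]_{x(t)}\,|u|_{x(t)}.
\]
The last inequality uses \eqref{eq:harnack} with $z=0$, and \eqref{eq:center}. Integrating the derivative of $(|u|^2_{x(t)}+\eta)^{1/2}$ and letting $\eta\downarrow0$, we obtain \eqref{eq:key}.

In the general case take a smooth probability density $\chi$ with compact support in $\Int Q$, and put $h_\eps(x)=\int h((1-\eps)x+\eps y)\chi(y)\,dy$. These functions are smooth and convex, they satisfy \eqref{eq:tse}, and their divergences are at most $R^2/2$. By \eqref{eq:harnack}, \eqref{eq:center} and \eqref{eq:polar}, their second and third derivatives are bounded on compact subsets of $\Int Q$, uniformly in $\eps$. Since $h_\eps\to h$ uniformly, the Arzel\`a--Ascoli theorem gives local convergence in $C^2$. Both inequalities pass to the limit.
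\end{proof}

\begin{lemma}\label{lem:triangle}
With $T=24/(\gamma-1)^2$ we have $V(x,z)\leq T\big(V(x,y)+V(y,z)\big)$ for all $x,y,z\in Q$.
\end{lemma}

\begin{proof}
By continuity we may take interior points. Let
\[
J(x,y)=V(x,y)+V(y,x)=\ip{\nabla h(x)-\nabla h(y)}{x-y}.
\]
Differentiating $V(y+\theta(x-y),y)\leq\theta^\gamma V(x,y)$ at $\theta=1$ gives $J(x,y)\geq\gamma V(x,y)$. Exchanging the two points, we deduce
\begin{equation}\label{eq:sym}
V(x,y)\leq J(x,y)\leq\frac{\gamma}{\gamma-1}V(x,y).
\end{equation}

Let $b=(x+y+z)/3$. For every point $w$ of the triangle $xyz$ we have $b=\frac13w+\frac23w'$ with $w'$ in the triangle. So $|u|_b^2\leq3|u|_w^2$ by \eqref{eq:harnack}. Integration along the sides gives $|x-y|_b^2\leq3J(x,y)$ and $|y-z|_b^2\leq3J(y,z)$. Hence the diameter $d$ of the triangle in the seminorm $|\cdot|_b$ satisfies $d^2\leq6(J(x,y)+J(y,z))$. For $w\in\{x,z\}$, \eqref{eq:harnack} also gives
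\[
|\ip{\nabla h(w)-\nabla h(b)}{x-z}|\leq\int_0^1\theta^{-p}\,|w-b|_b\,|x-z|_b\,d\theta\leq\frac{d^2}{\gamma-1}.
\]
Thus $J(x,z)\leq2d^2/(\gamma-1)$, and \eqref{eq:sym} finishes the proof.
\end{proof}

We can now prove the main estimate. Put $\omega(0)=0$ and, for $\delta>0$,
\[
\omega(\delta)=\begin{cases}
\delta,&\beta<\gamma,\\
\delta\ln^2(e^2+1/\delta),&\beta=\gamma,\\
\delta^{\gamma/\beta},&\beta>\gamma.
\end{cases}
\]
In each case $\omega$ is increasing and $\omega(\delta)/\delta$ is nonincreasing.

\begin{theorem}\label{th:compare}
Let $1\leq\beta\leq2$. On any convex body $Q$, every divergence that satisfies \eqref{eq:tse} and $V\leq R^2/2$ obeys
\[
V(y,x)\leq CR^2\,\omega\big(\Delta_\beta(x,y)^2\big)\qquad\text{for all }x,y\in Q.
\]
\end{theorem}

\begin{proof}
Let $u=y-x\neq0$, $\Delta=\Delta_\beta(x,y)$, $B=4\sqrt{1+D}$ and $t_0=(2B\Delta)^{2/\beta}$. If $t_0>1$, then $\Delta>1/(2B)$ and the claim follows from $V\leq R^2/2$. So let $t_0\leq1$.

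Fix $t\in[t_0,1]$ and $\ell\in\cL$. We have
\[
\ell(x(t))=t+(1-t)\ell(x)\geq\max\{t,\ \ell(x)/(1+D)\}.
\]
Since $\Delta\leq t^{\beta/2}$, the number $\bar\ell=\max\{\ell(x),\ell(y)\}$ satisfies $\bar\ell^{\,\beta/2}\leq\ell(x)^{\beta/2}+t^{\beta/2}$. Hence $\bar\ell\leq4(1+D)\ell(x(t))$. By the mean value theorem,
\[
|\ell(x)-\ell(y)|\leq\frac2\beta\,\bar\ell^{\,1-\beta/2}\Delta\leq B\Delta\,\ell(x(t))^{1-\beta/2}.
\]
Dividing by $\ell(x(t))\geq t$ and maximizing over $\ell$, we get
\begin{equation}\label{eq:local}
[u]_{x(t)}\leq B\Delta\,t^{-\beta/2},\qquad t_0\leq t\leq1.
\end{equation}
Substitution in \eqref{eq:key} gives, in each of the three cases,
\[
|u|_{x(t_0)}\leq RB\Delta\Big(1+D\int_{t_0}^1t^{(\gamma-\beta)/2-1}\,dt\Big)\leq CR\sqrt{\omega(\Delta^2)}.
\]

By \eqref{eq:local}, $x(t_0)+2u\in Q$. So \eqref{eq:harnack} applies with $\theta\geq1/2$ on the segment from $x(t_0)$ to $y(t_0)=x(t_0)+(1-t_0)u$, and Taylor's formula yields
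\[
V(y(t_0),x(t_0))\leq|u|_{x(t_0)}^2\leq CR^2\omega(\Delta^2).
\]
By \eqref{eq:tse}, both $V(y,y(t_0))$ and $V(x(t_0),x)$ are at most $t_0^\gamma R^2/2=CR^2\Delta^{2\gamma/\beta}$. This is at most $CR^2\omega(\Delta^2)$, because $\Delta\leq1$. It remains to apply Lemma~\ref{lem:triangle} twice along the chain $y$, $y(t_0)$, $x(t_0)$, $x$.
\end{proof}

\begin{remark}\label{rem:holder}
For $\beta=2$ the theorem gives the H\"older descent inequality $V_f(y,x)\leq CLR^2[y-x]_0^\gamma$. This links two conditions between which \cite{HRX} saw no simple connection. The cases $\beta<2$ say strictly more. For example, $\phi(x)=\|x-s\|_2^\gamma$ with $\|s\|_2=1$ has a H\"older gradient on the unit disc, and $V_\phi(x,s)=\|x-s\|_2^\gamma$. In contrast, Theorem~\ref{th:compare} and Lemma~\ref{lem:balls} below give $V(x,s)\leq CR^2\|x-s\|_2^2$ for all $x$ on the circle.
\end{remark}

\begin{remark}\label{rem:ridge}
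For $\beta=\gamma$ the theorem is sharp up to the logarithmic factor, for every body and every pair of points. Indeed, let $\ell\in\cL$. The function $\ell^\gamma$ satisfies \eqref{eq:harnack}, since $\ell((1-\theta)x+\theta z)\geq\theta\ell(z)$. With $\bar\ell=\max\{\ell(x),\ell(y)\}>0$ and $\alpha\in[0,1]$, Taylor's formula gives
\begin{equation}\label{eq:ridge}
V_{\ell^\gamma}(x+\alpha(y-x),x)\geq\frac{\gamma-1}{2}\alpha^2\,\bar\ell^{\,\gamma-2}(\ell(y)-\ell(x))^2
\geq\frac{\gamma-1}{2}\alpha^2\big|\ell(y)^{\gamma/2}-\ell(x)^{\gamma/2}\big|^2.
\end{equation}
The outer inequality is trivial if $\bar\ell=0$.
\end{remark}

\subsection{Geometric rate and the angle condition on round sets}

In this subsection $Q$ is $\beta$-round with constant $K$, conditions \eqref{eq:smooth}--\eqref{eq:grad} hold, and
\[
\kappa=\max\{1,\ KLR^2/m\},\qquad \eps_k=(f(x_k)-f^*)/m.
\]
Neither $f$ nor $h$ is assumed to be strictly convex.

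\begin{theorem}\label{th:rate}
If $\gamma>\beta$, then Algorithm~\ref{alg} satisfies
\[
f(x_k)-f^*\leq\big(1-c\,\kappa^{-1/(\gamma-1)}\big)^k\,(f(x_0)-f^*)\qquad\text{for all }k\geq0.
\]
If $\gamma\leq\beta$ and $0<\eps\leq1/2$, it reaches $\eps_k\leq\eps$ within $C\kappa^{1/(\gamma-1)}\big(\ln(2+\eps_0)+S(\eps)\big)$ iterations, where
\[
S(\eps)=\Big(\ln\frac1\eps\Big)^{\frac{\gamma+1}{\gamma-1}}\ \text{ if }\gamma=\beta,
\qquad S(\eps)=\eps^{-\frac{\beta-\gamma}{\beta(\gamma-1)}}\ \text{ if }\gamma<\beta.
\]
\end{theorem}

\begin{proof}
Let $x\in Q$, $g=\nabla f(x)$, $s\in\LMO_Q(g)$ and $\sigma=\ip{-g}{s}\geq m$. The function $\ell_0(z)=\ip{g}{z-s}/\sigma$ belongs to $\cL$ and vanishes at $s$. Theorem~\ref{th:compare}, \eqref{eq:round} and $\omega(K\delta)\leq K\omega(\delta)$ give
\begin{equation}\label{eq:scaling}
V(s,z)\leq CKR^2\,\omega\big(\ip{g}{z-s}/m\big)\qquad\text{for all }z\in Q.
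\end{equation}
The passage from such an inequality to a rate is standard, cf.\ \cite{Pena}. Take $z=x=x_k$. Since $G(x_k)/m\geq\eps_k$ and $\omega(\delta)/\delta$ is nonincreasing,
\[
\frac{LV(s_k,x_k)}{G(x_k)}\leq C\kappa\,\frac{\omega(\eps_k)}{\eps_k}.
\]
For $\gamma>\beta$ the claim now follows from \eqref{eq:descent}. In the other cases \eqref{eq:descent} shows that at most $C\big(\kappa\max\{1,\omega(\delta)/\delta\}\big)^{1/(\gamma-1)}$ iterations have $\delta<\eps_k\leq2\delta$. We sum over the values $\delta=2^j\eps<\eps_0$, $j\geq0$.
\end{proof}

For $\beta=2$ we recover the H\"older rate quoted in the Introduction, and every $\beta<2$ improves on it. Next we verify the angle condition.

\begin{theorem}\label{th:angle}
If $\gamma>\beta$, the angle condition \eqref{eq:angle} holds with $\tau=c\,\kappa^{-\gamma/(\gamma-1)}$.
\end{theorem}

\begin{proof}
Let $g=\nabla f(x)$, $g^*=\nabla f(x^*)$ and $s\in\LMO_Q(g)$. We use \eqref{eq:scaling} with $z=x^*$ and the optimality condition $\ip{g^*}{x^*-s}\leq0$. This gives, for a constant $C_1\geq1$,
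\[
LV(s,x^*)\leq C_1\kappa\,\ip{g-g^*}{x^*-s}.
\]
Let $y=x^*+\theta(s-x^*)$ with $\theta\in(0,1]$. By the three-point identity, Lemma~\ref{lem:triangle} and \eqref{eq:tse},
\begin{align*}
\theta\ip{g-g^*}{x^*-s}&=V_f(y,x)-V_f(y,x^*)-V_f(x^*,x)\\
&\leq LV(y,x)\leq LT\big(\theta^\gamma V(s,x^*)+V(x^*,x)\big).
\end{align*}
Choose $\theta=(2C_1\kappa T)^{-1/(\gamma-1)}$. The two displays give $V(s,x^*)\leq\theta^{-\gamma}V(x^*,x)$. Applying Lemma~\ref{lem:triangle} once more, we get
\[
V(s,x)\leq2T\theta^{-\gamma}\,V(x^*,x).
\]
Multiplication by $0\leq\ip{g}{x-x^*}\leq G(x)$ yields \eqref{eq:angle} with $\tau=\theta^\gamma/(2T)$.
\end{proof}

\subsection{Necessity of roundness}

Suppose that $f$ is relatively strongly convex, that is, $V_f\geq\mu V$ with $\mu>0$. At a nonoptimal point,
\[
\ip{\nabla f(x)}{x-x^*}=f(x)-f^*+V_f(x^*,x)>\mu V(x^*,x).
\]
So at such points the angle condition implies
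\begin{equation}\label{eq:gap}
G(x)\geq\tau\mu V(s,x).
\end{equation}

\begin{remark}
Let, in addition, $h$ be strictly convex and $x^*\in\Int Q$. As $x\to x^*$, the left side of \eqref{eq:gap} tends to zero. The right side does not, because $s\in\partial Q$. So no fixed $\tau$ exists for an interior solution, and the dependence on the accuracy in \cite{VS,VS2} cannot be removed.
\end{remark}

For the negative results it suffices to consider perfectly conditioned problems. Call $f$ a \emph{model function} if \eqref{eq:smooth}--\eqref{eq:grad} hold with $h=f$, $R^2=2$ and $m=1/2$. In particular, $L=\mu=1$.

\begin{theorem}\label{th:converse}
For any convex body $Q$, each of the following statements implies the next.
\begin{enumerate}
\item[(a)] $Q$ is $\beta$-round for some $\beta<\gamma$.
\item[(b)] The angle condition holds with one constant $\tau>0$ for all model functions.
\item[(c)] There is $\eta>0$ such that for all model functions $f$, all $x\in Q$ and all $s\in\LMO_Q(\nabla f(x))$,
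\[
\min_{0\leq\alpha\leq1}f(x+\alpha(s-x))-f^*\leq(1-\eta)(f(x)-f^*).
\]
\item[(d)] $Q$ is $\gamma$-round.
\end{enumerate}
In particular, (b) and (c) are true if $\gamma>\beta(Q)$ and false if $\gamma<\beta(Q)$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:angle} gives (a)$\Rightarrow$(b). Inequalities \eqref{eq:gap} and \eqref{eq:descent}, applied to one step from $x$, give (b)$\Rightarrow$(c).

Assume (c). Fix $s,z\in Q$ and $\ell,\ell_0\in\cL$ with $\ell_0(s)=0$, and put $\delta=\ell_0(z)$. We must bound $|\ell(s)^{\gamma/2}-\ell(z)^{\gamma/2}|^2$ by a constant times $\delta$. By continuity in $z$ we may assume $\delta>0$. Since $\ell\leq1+D$, we may also assume $\delta\leq1/2$.

Let $\phi=\ell^\gamma/(16(1+D)^2)$. Then $|\ip{\nabla\phi(y)-\nabla\phi(y')}{w}|\leq1/8$ for $y,y',w\in Q$, and so $V_\phi\leq1/4$. Define
\[
x=(1-\delta)z,\qquad f(y)=V_\phi(y,x)+\ell_0(y).
\]
We have $V_f=V_\phi$ and $\ip{-\nabla f(y)}{s}\geq7/8$ on $Q$. By Remark~\ref{rem:ridge}, $f$ is a model function. Moreover $\nabla f(x)=\nabla\ell_0$, so $s\in\LMO_Q(\nabla f(x))$.

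Now $f(x)=\ell_0(x)=\delta(2-\delta)\geq3\delta/2$. By \eqref{eq:tse}, $f(z)\leq\delta^\gamma V_\phi(z,0)+\delta\leq5\delta/4$. Hence $f(x)-f^*\geq\delta/4$, and by (c) some $\alpha\in[0,1]$ satisfies
\[
\eta\delta/4\leq f(x)-f(x+\alpha(s-x))\leq2\alpha\delta-V_\phi(x+\alpha(s-x),x).
\]
It follows that $\alpha\geq\eta/8$ and $V_\phi(x+\alpha(s-x),x)\leq2\alpha\delta$. Then \eqref{eq:ridge} gives
\[
|\ell(s)^{\gamma/2}-\ell(x)^{\gamma/2}|^2\leq C\delta/\eta.
\]
Finally, $|\ell(x)^{\gamma/2}-\ell(z)^{\gamma/2}|^2\leq|\ell(x)-\ell(z)|^\gamma\leq(D\delta)^\gamma\leq D^2\delta$. This proves (d).
\end{proof}

\section{Examples}

We first compute roundness exponents. Then we construct problems on which no choice of step sizes gives a uniform geometric rate.

\subsection{Balls and smooth sublevel sets}

Let $\Phi$ be convex and differentiable on $\mathbb{R}^n$, with $\Phi(0)=0$ and $\nabla\Phi(0)=0$, and let $Q=\{\Phi\leq1\}$ be bounded. Exactly one function of $\cL$ vanishes at a given point $y\in\partial Q$, namely
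\begin{equation}\label{eq:support}
\ell_y(x)=\frac{\ip{\nabla\Phi(y)}{y-x}}{\sigma_y}=\frac{V_\Phi(x,y)+1-\Phi(x)}{\sigma_y},
\qquad\sigma_y=\ip{\nabla\Phi(y)}{y}=1+V_\Phi(0,y).
\end{equation}

\begin{lemma}\label{lem:balls}
For $1<r\leq2$ the unit ball of $\|\cdot\|_r$ is $1$-round, with a constant depending only on $r$. In particular, ellipsoids are $1$-round.
\end{lemma}

\begin{proof}
In this proof constants depend only on $r$. Take $\Phi(x)=\sum_i|x_i|^r$, so that $\sigma_y=r$. Let $w(a,b)$ be the square root of the divergence of $|\cdot|^r$ on the line. We use the elementary estimate
\[
\int_0^1(1-\theta)^j\,|b+\theta(a-b)|^{-\lambda}\,d\theta\asymp(|a|+|b|)^{-\lambda},\qquad j\in\{0,1\},\quad 0\leq\lambda<1.
\]
With $\lambda=2-r$ it gives
\[
w(a,b)\asymp|a-b|(|a|+|b|)^{r/2-1},\qquad |\partial_a w(a,b)^2|\asymp|a-b|(|a|+|b|)^{r-2}.
\]
Hence $|\partial_aw(a,b)|\leq C|a|^{r/2-1}$ for $a\notin\{0,b\}$. Integrating in $a$ and using the estimate with $\lambda=1-r/2$, we obtain $|w(a,b)-w(a',b)|\leq Cw(a,a')$.

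By \eqref{eq:support}, $\sqrt{r\ell_y(x)}$ is the Euclidean length of $\big(w(x_1,y_1),\ldots,w(x_n,y_n),\sqrt{1-\Phi(x)}\big)$. For $s\in\partial Q$ the triangle inequality therefore gives
\[
r\Big|\sqrt{\ell_y(x)}-\sqrt{\ell_y(s)}\Big|^2\leq C\sum_iw(x_i,s_i)^2+1-\Phi(x)\leq C\ell_s(x).\qedhere
\]
\end{proof}

On these balls Algorithm~\ref{alg} thus converges linearly for every $\gamma\in(1,2)$, at a rate that depends only on $r$, $\gamma$ and $LR^2/m$. For $\gamma=3/2$, say, the H\"older bound gives only $O(k^{-2})$.

\begin{lemma}\label{lem:smooth}
Let $1<q\leq2$ and $A\geq1$. Suppose that in some norm
\[
V_\Phi(x,y)\geq\|x-y\|^2\quad\text{and}\quad V_\Phi(y+u,y)\leq A\|u\|^q
\qquad\text{for }x,y\in Q,\ \|u\|\leq1.
\]
Then one can take $D=A$, and $Q$ is $(2/q)$-round with a constant depending only on $A$.
\end{lemma}

\begin{proof}
In this proof constants depend only on $A$. Taking $y=0$ shows that $Q$ lies between the balls of radii $1/A$ and $1$, so $D=A$ is admissible. Let $s\in\partial Q$, $x\in Q$ and $\delta=\ell_s(x)\leq1+A$. Since $\sigma_s\leq1+A$, \eqref{eq:support} gives $\|x-s\|^2\leq(1+A)\delta$.

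Fix $\ell=1-\ip{\nu}{\cdot}\in\cL$. Call $u$ tangent if $\ip{\nabla\Phi(s)}{u}=0$. If $u$ is tangent and $\|u\|\leq1$, then $1\leq\Phi(s+u)\leq1+A\|u\|^q$. By convexity $(s+u)/\Phi(s+u)\in Q$, and therefore $\ip{\nu}{u}\leq\ell(s)+A\|u\|^q$. Take $\|u\|^q=\ell(s)/(1+A)$, or let $\|u\|\to0$ if $\ell(s)=0$. By homogeneity, every tangent $u$ satisfies
\[
|\ip{\nu}{u}|\leq C\,\ell(s)^{1-1/q}\,\|u\|.
\]

The vector $u=x-(1-\delta)s$ is tangent, and $\|u\|\leq\|x-s\|+\delta\leq C\sqrt\delta$. Hence
\[
E:=|\ell(x)-\ell(s)|=|\ip{\nu}{u}-\delta\ip{\nu}{s}|\leq C\max\big\{\delta,\ \sqrt\delta\,\ell(s)^{1-1/q}\big\}.
\]
By concavity, $|\ell(x)^{1/q}-\ell(s)^{1/q}|$ is at most $E^{1/q}$, and at most $E\,\ell(s)^{1/q-1}$ if $\ell(s)>0$. We use the first bound when the maximum equals $\delta$, and the second otherwise. Since $1/q\geq1/2$, the result is at most $C\sqrt\delta$ in both cases.
\end{proof}

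So on these sets the geometric rate and the angle condition hold whenever $q\gamma>2$.

\begin{remark}
The exponent $2/q$ is attained in the plane. Let $1<q<2$ and $\Phi(x)=\|x\|_2^2+(x_1)_+^q$. Put $s=(0,-1)$, and let $x$ and $y$ be the boundary points near $s$ with first coordinates $-\eps$ and $\eps$. Then $\ell_s(x)\leq\eps^2$, while \eqref{eq:support} gives
\[
\sigma_y\ell_y(s)=(q-1)\eps^q+O(\eps^2),\qquad\sigma_y\ell_y(x)=(2q-1)\eps^q+O(\eps^2),\qquad\sigma_y\to2.
\]
So \eqref{eq:round} forces $\eps^{q\beta}=O(\eps^2)$, and $\beta(Q)=2/q$. By Theorem~\ref{th:converse}, this fixed strongly convex set admits no uniform angle constant when $q\gamma<2$.
\end{remark}

\subsection{Problems without a geometric rate}

Theorem~\ref{th:converse} concerns a single step and leaves out the case of equality. The next theorem concerns whole trajectories and includes $\beta=\gamma$.

\begin{theorem}\label{th:lower}
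Let $\gamma\leq\beta<2$ and $q=2/\beta$. For every $N\geq1$ there are a symmetric body $Q\subset\mathbb{R}^{2N+1}$ and a model function $f$ on it with the following properties. The body satisfies the assumptions of Lemma~\ref{lem:smooth} with $A$ depending only on $q$, so it is $\beta$-round uniformly in $N$. Every sequence with
\[
x_0=0,\qquad s_k\in\LMO_Q(\nabla f(x_k)),\qquad x_{k+1}\in\operatorname{conv}\{x_0,s_0,\ldots,s_k\}
\]
satisfies
\[
f(x_N)-f^*\geq\begin{cases}
c\exp(-CN^{2/3}),&\beta=\gamma,\\
c\,N^{-2\beta/(\beta-\gamma)},&\beta>\gamma.
\end{cases}
\]
\end{theorem}

The proof needs a reference function with large curvature in many tangential directions at once. In the rest of this section $\|\cdot\|$ is the Euclidean norm. Put $\xi=\beta-\gamma\in[0,1)$ and
\[
P=\{(a,t):\ 0<t\leq3,\ \|a\|^2\leq t^\beta\},\qquad
\psi(t)=\begin{cases}t^{-\xi}/\xi,&\xi>0,\\ 3/p+\ln(3/t),&\xi=0.\end{cases}
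\]
The set $P$ is convex, and $\psi'(t)=-t^{-\xi-1}$.

\begin{lemma}\label{lem:kernel}
There is $\Lambda>0$, depending only on $\beta$ and $\gamma$, such that in every dimension the function
\[
F(a,t)=\psi(t)\|a\|^2+\frac{\Lambda t^\gamma}{\gamma(\gamma-1)}
\]
is convex on $P$, satisfies \eqref{eq:tse} on $P$, and has $\|\nabla F\|\leq C$ there.
\end{lemma}

\begin{proof}
We verify \eqref{eq:third} for $F$. Let $z=(a,t)$ and $x=(a',\lambda t)$ be points of $P$. Write $u=(v,tw)$ with $w\in\mathbb{R}$, and put $b=wa$, $b'=wa'$. Differentiation gives
\begin{align*}
t^\xi\nabla^2F(z)[u,u]={}&2t^\xi\psi(t)\|v\|^2-4\ip{b}{v}+(\xi+1)\|b\|^2+\Lambda t^\beta w^2,\\
t^\xi\nabla^3F(z)[x-z,u,u]={}&(1-\lambda)\big(E_1+p\Lambda t^\beta w^2\big)-4\ip{b'-b}{v}+2(\xi+1)\ip{b}{b'-b},
\end{align*}
where $E_1=2\|v\|^2-4(\xi+1)\ip{b}{v}+(\xi+1)(\xi+2)\|b\|^2$. Since $p-\xi=2-\beta$, we obtain
\begin{equation}\label{eq:split}
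t^\xi\big(p\nabla^2F(z)[u,u]-\nabla^3F(z)[x-z,u,u]\big)=E_0+\lambda E_1+E_2+p\Lambda\lambda t^\beta w^2
\end{equation}
with
\begin{align*}
E_0&=2\big(pt^\xi\psi(t)-1\big)\|v\|^2-4(2-\beta)\ip{b}{v}+(2-\beta)(\xi+1)\|b\|^2,\\
E_2&=4\ip{b'}{v}-2(\xi+1)\ip{b}{b'}.
\end{align*}

Let $W=\|v\|^2+\|b\|^2$. If $\xi>0$, then $E_0=(2-\beta)\big(\frac2\xi\|v\|^2-4\ip{b}{v}+(\xi+1)\|b\|^2\big)$, which is positive definite because $\xi<1$. If $\xi=0$, then $E_0\geq4\|v\|^2-4p\ip{b}{v}+p\|b\|^2$, which is positive definite because $p<1$. So $E_0\geq c_0W$ for some $c_0\in(0,1]$ depending only on $\beta$ and $\gamma$. By Young's inequality,
\[
E_1\geq W-16\|b\|^2,\qquad E_2\geq-(c_0+\lambda)W-\frac{8\|b'\|^2}{c_0+\lambda}.
\]
The definition of $P$ gives $\|b\|^2\leq t^\beta w^2$ and $\|b'\|^2\leq\lambda^\beta t^\beta w^2\leq\lambda(1+\lambda)t^\beta w^2$. Hence \eqref{eq:split} is at least $(p\Lambda-16-8/c_0)\lambda t^\beta w^2$. The choice $\Lambda=(16+8/c_0)/p$ proves \eqref{eq:third}.

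Taking $x=z$ in \eqref{eq:third} shows that $F$ is convex. Applying \eqref{eq:third} at the point $(1-\theta)x+\theta z$ shows that $\theta^p\nabla^2F((1-\theta)x+\theta z)[u,u]$ is nondecreasing in $\theta$. This gives \eqref{eq:harnack}, and hence \eqref{eq:tse} as in Lemma~\ref{lem:hess}. Finally, $\|\nabla_aF\|\leq2\psi(t)t^{\beta/2}$ and $|\partial_tF|\leq Ct^{\gamma-1}$. Both are bounded on $(0,3]$, since $\beta/2-\xi=\gamma-\beta/2>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We combine Lemma~\ref{lem:kernel} with Nesterov's tridiagonal quadratic form \cite{Nesterov}. The parameters $\rho\in(0,1]$ and $\zeta\in(0,1)$ are chosen below.

1) The set. Write $x=(a,y)\in\mathbb{R}^{2N}\times\mathbb{R}$ and put
\[
\Phi(x)=\|x\|^2+(\|a\|-\rho)_+^q,\qquad Q=\{\Phi\leq1\}.
\]
The gradient of the second term is $q\|w\|^{q-2}w$, where $w$ is $a$ minus its projection on the ball of radius $\rho$. The map $a\mapsto w$ is $1$-Lipschitz, and $w\mapsto\|w\|^{q-2}w$ is $(q-1)$-H\"older with a dimension-free constant. So Lemma~\ref{lem:smooth} applies with $A$ depending only on $q$.

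On $Q$ the quantity $t=1+y+\rho^q$ lies in $[\rho^q,3]$, and
\begin{equation}\label{eq:inP}
\|a\|^q\leq2\rho^q+2(\|a\|-\rho)_+^q\leq2\rho^q+2(1-y^2)\leq4t.
\end{equation}

2) The objective. Let $M$ be a matrix with
\[
\|Ma\|^2=\frac1{64}\Big(\sum_{i=1}^{2N-1}(a_i-a_{i+1})^2+(1-\zeta)a_{2N}^2\Big).
\]
Then $\|M\|\leq1/4$, so by \eqref{eq:inP} the affine map $x\mapsto(Ma,t)$ sends $Q$ into $P$. Put $\phi(x)=c_1F(Ma,t)$, where $c_1=c_1(\beta,\gamma)>0$ is so small that $\|\nabla\phi\|\leq1/8$ on $Q$. Then $V_\phi$ satisfies \eqref{eq:tse}, and $V_\phi\leq1/2$.

Let $a^*$ be the vector of length $\rho$ whose coordinates are a positive multiple of $\zeta^i$. Put $x^*=(a^*,-\sqrt{1-\rho^2})\in Q$ and
\[
f(x)=V_\phi(x,x^*)-\ip{x^*}{x}.
\]
We have $V_f=V_\phi$ and $\ip{-\nabla f(x)}{x^*}\geq3/4$, so $f$ is a model function. Since $\|x\|\leq1=\|x^*\|$ on $Q$,
\begin{equation}\label{eq:growth}
f(x)-f(x^*)\geq1-\ip{x^*}{x}\geq\tfrac12\|x-x^*\|^2 .
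\end{equation}
In particular, $x^*$ is the minimizer.

The value $t^*$ of $t$ at $x^*$ does not depend on $\zeta$, and $t^*\leq\rho^2+\rho^q\leq2\rho^q$. Define $\zeta$ by
\[
\frac{(1-\zeta)^2}{\zeta}=\frac{32}{c_1\psi(t^*)}.
\]
For $2\leq i\leq2N$ we have $(M^\top Ma^*)_i=-\frac{(1-\zeta)^2}{64\zeta}a_i^*$. Hence in the formula
\[
\nabla_af(x)=2c_1\psi(t)M^\top Ma-\big(2c_1\psi(t^*)M^\top Ma^*+a^*\big)
\]
the vector in parentheses is a multiple of the first basis vector.

3) The trajectory. The matrix $M^\top M$ is tridiagonal. So if $a_i=0$ for all $i>k$, then $(\nabla_af(x))_i=0$ for all $i>k+1$. The set $Q$ is strictly convex and invariant under sign changes of coordinates. Therefore the unique minimizer of a nonzero linear function on $Q$ vanishes in each coordinate whose coefficient is zero. By induction, $x_N$ has $a_i=0$ for all $i>N$. Now \eqref{eq:growth} gives
\[
f(x_N)-f^*\geq\frac12\sum_{i>N}(a_i^*)^2=\frac{\rho^2\zeta^{2N}}{2(1+\zeta^{2N})}
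\geq\frac{\rho^2}{4}\exp\Big(-\frac{CN}{\sqrt{\psi(2\rho^q)}}\Big).
\]
Here we used $\ln(1/\zeta)\leq(1-\zeta)/\sqrt\zeta$ and the monotonicity of $\psi$.

If $\beta>\gamma$, take $\rho=N^{-\beta/\xi}$; then $\psi(2\rho^q)\geq cN^2$. If $\beta=\gamma$, take $\rho=\exp(-N^{2/3})$; then $\psi(2\rho^q)\geq N^{2/3}$. This gives the two stated bounds.
\end{proof}

\section{Conclusion}

For objectives with nonvanishing gradient, the Bregman angle condition of \cite{VS} holds uniformly when $\gamma>\beta(Q)$ and has no uniform constant when $\gamma<\beta(Q)$. Over the class of $\beta$-round sets with $\beta<2$, the worst-case behaviour of the adaptive Frank-Wolfe method has three regimes. The error decays geometrically for $\gamma>\beta$, as a stretched exponential for $\gamma=\beta$, and polynomially for $\gamma<\beta$. No other choice of step sizes changes the type of the last two regimes.

Two points are not settled here. In the last two regimes, the exponents in Theorems~\ref{th:rate} and~\ref{th:lower} do not match. Also, the sets in Theorem~\ref{th:lower} depend on $N$, so we do not decide which individual bodies with $\beta(Q)=\gamma$ admit a uniform angle constant.

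\begin{thebibliography}{99}

\bibitem{BBT} H.~H. Bauschke, J.~Bolte, M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Math. Oper. Res.} 42 (2017), 330--348.

\bibitem{LFN} H.~Lu, R.~M. Freund, Yu.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J. Optim.} 28 (2018), 333--354.

\bibitem{VS} A.~A. Vyguzov, F.~S. Stonyakin. Adaptive variant of Frank-Wolfe method for relative smooth convex optimization problems. arXiv:2405.12948.

\bibitem{HRX} F.~Hanzely, P.~Richt\'arik, L.~Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. arXiv:1808.03045.

\bibitem{BRZ} I.~M. Bomze, F.~Rinaldi, D.~Zeffiro. Frank--Wolfe and friends: a journey into projection-free first-order optimization methods. \emph{4OR} 19 (2021), 313--345.

\bibitem{VS2} A.~A. Vyguzov, F.~S. Stonyakin. A fully adaptive Frank-Wolfe algorithm for relatively smooth problems and its application to centralized distributed optimization. arXiv:2507.05669.

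\bibitem{TPT} S.~Takahashi, S.~Pokutta, A.~Takeda. Fast Frank--Wolfe algorithms with adaptive Bregman step-size for weakly convex functions. arXiv:2504.04330.

\bibitem{LP} E.~S. Levitin, B.~T. Polyak. Constrained minimization methods. \emph{USSR Comput. Math. Math. Phys.} 6(5) (1966), 1--50.

\bibitem{Dunn} J.~C. Dunn. Rates of convergence for conditional gradient algorithms near singular and nonsingular extremals. \emph{SIAM J. Control Optim.} 17 (1979), 187--211.

\bibitem{KLLS} T.~Kerdreux, L.~Liu, S.~Lacoste-Julien, D.~Scieur. Affine invariant analysis of Frank-Wolfe on strongly convex sets. arXiv:2011.03351.

\bibitem{Pena} J.~F. Pe\~na. Affine invariant convergence rates of the conditional gradient method. \emph{SIAM J. Optim.} 33 (2023), 2654--2674.

\bibitem{ILH} M.~Ito, Z.~Lu, C.~He. A parameter-free conditional gradient method for composite minimization under H\"older condition. arXiv:2305.18181.

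\bibitem{NN} Yu.~Nesterov, A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{Nesterov} Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\end{thebibliography}

\end{document}
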